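# Margin Capacity of Fully Trainable Data Re-Uploading Circuits Grows Exponentially over the First √n Uploads

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin bounds aim to explain generalization without counting parameters. With a fixed data encoding, an $n$-qubit classifier can fit all labelings of at most $O(2^n)$ points at constant margin, although it has about $4^n$ parameters. One might expect $R$ rounds of trainable data re-uploading to raise this limit by a factor polynomial in $n$ and $R$, since every layer preserves norms. We show that this is false. For circuits that alternate one angle-encoding block with arbitrary trainable $n$-qubit unitaries, the number of points that can be labeled arbitrarily with margin one is at least $2^{n-1}(2\sqrt n/R)^{R/304}$ for $76\le R\le\sqrt n$. Consequently, the Frobenius-norm margin bound that holds for fixed encodings fails for these circuits, even after multiplication by any polynomial in width and depth. The construction also computes every Boolean function on $d$ bits exactly, using $d-\Omega(\sqrt d)$ qubits and $O(\sqrt d)$ uploads. Classical randomized circuits with the same memory need $2^{\Omega(\sqrt d)}$ uploads for almost every function. The results are asymptotic, and the gate complexity of the trainable unitaries is not restricted.

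## 1 Introduction

A quantum neural network (QNN) that can fit any labels on a sample tells us little by fitting the true ones. Small QNNs do fit random labels (Gil-Fuster et al., 2024), which has drawn attention to *margins*: a model may interpolate many labelings while separating only a few of them confidently. Hur and Park (2025) developed this view for quantum data.

Ryu, Hur and Park (2026) carried it over to classical data. For a *fixed* encoding, their bound has no parameter count. For a *trainable* encoding, such as data re-uploading (Pérez-Salinas et al., 2020), it gains a term $\widetilde O(\sqrt{L/m})$, where $L$ counts the encoding parameters and $m$ is the sample size. In their experiments, however, adding the parameter count to the margin did not significantly improve the prediction of the generalization gap. This raises the question of how much large-margin capacity a trainable encoding really adds.

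The question is sharpest when each trainable block can be any $n$-qubit unitary. Such a block has about $4^n$ parameters, but after a fixed encoding it shatters only $O(2^n)$ points at constant margin. The natural guess is that $R$ uploads give capacity $2^n\,\mathrm{poly}(n,R)$. Unitary layers do not amplify perturbations, so errors add across layers. The guess is also correct if the qubits are measured between layers.

We refute this guess with an explicit construction.

- **Capacity.** With angle encoding and arbitrary trainable unitaries, the capacity at margin one is at least $2^{n-1+\Omega(R)}$ for $76\le R\le\sqrt n$. For each small fixed $\eta>0$, capacity of order $2^{(1+\eta)n}$ is reached with $2^{O(\eta^2\log(1/\eta)n)}$ uploads (Theorem 1).
- **Margin bounds.** For this class, no margin bound scales as $\mathrm{poly}(n,R,\ln m)\,\beta/\sqrt m$, where $\beta$ is the Frobenius distance of the trainable unitaries from a reference (Corollary 1). Such a bound does hold for fixed encodings.
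- **Quantum advantage at equal memory.** With $d-\lfloor\sqrt d/4\rfloor+1$ qubits or bits and unrestricted gates, quantum circuits need exponentially fewer uploads than classical ones for almost every total Boolean function on $d$ bits (Corollary 2).

Training the encoding can therefore multiply large-margin capacity by a factor exponential in depth, and coherence between layers is necessary for this.

## 2 Related Work

**Margins in classical learning.** Spectrally normalized margin bounds grow polynomially with depth when all layers have norm one (Bartlett et al., 2017; Neyshabur et al., 2018). They use $(2,1)$-norms or explicit width factors, so for dense orthogonal layers they are no smaller than the parameter count. Magen and Shamir (2023) showed that Frobenius distance from initialization does not give size-independent bounds for general Lipschitz networks. Our circuits have no nonlinear activation between layers.

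**Generalization in quantum machine learning.** Cheng et al. (2016) showed that the fat-shattering dimension of quantum measurements is linear in the Hilbert-space dimension. Banchi et al. (2021) gave distribution-dependent bounds for fixed encodings. For re-uploading, known upper bounds count trainable gates (Caro et al., 2022), count Fourier frequencies (Caro et al., 2021; Sen and Mukherjee, 2026), or use norms of channel representations (Rodriguez-Grasa et al., 2026). We know of no earlier lower bound at constant margin that exceeds $2^n\,\mathrm{poly}(n,R)$.

**Computation with limited memory.** Quantum advantages under memory limits are known for specially structured functions (Ablayev et al., 2001; Sauerhoff and Sieling, 2005; Maslov et al., 2021). A memory limit can also remove a quantum advantage (Gao et al., 2026). With unlimited memory, the quantum query advantage for almost all Boolean functions is only a factor of two (van Dam, 1998; Ambainis et al., 2013).

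**Ingredients.** We use multiplexed gates (Shende et al., 2006) and products of diagonal and partial Hadamard matrices, as in parametrized families of complex Hadamard matrices (Diţă, 2004). Moving a Pauli operator through a commuting gate is familiar from gate teleportation (Zhou et al., 2000). Our recursion makes one call to a smaller instance between two isometries. That pattern also drives the unitary synthesis algorithm of OpenAI (2026), which implements a dense unitary from a table of unrestricted size. We go in the other direction and store a large table in small dense unitaries.

## 3 Preliminaries

**Binary classification with re-uploading.** Write $N=2^n$. A circuit with $R$ uploads prepares

$$|\psi(x)\rangle=U_R\,W(x)\,U_{R-1}\cdots U_1\,W(x)\,U_0\,|0^n\rangle,\qquad U_j\in\mathbb U(N),$$

and outputs $h(x)=\langle\psi(x)|Z_1|\psi(x)\rangle$, where $Z_1$ is the Pauli $Z$ on the first qubit. There are no further ancillas. Every upload is the same angle-encoding block, with two features per qubit:

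$$W(x)=\bigotimes_{j=1}^n R_Z(\pi x_{n+j})\,R_X(\pi x_j),\qquad x\in\mathbb R^{2n}.\tag{1}$$

Let $\mathcal H_{n,R}$ be the class of outputs of such circuits with at most $R$ uploads. For $d\le2n$, we regard $\{0,1\}^d$ as a set of inputs by padding with zeros.

**Margins.** For a label $y\in\{\pm1\}$, the margin $y\,h(x)$ is the probability of the correct outcome minus that of the wrong one. Margin one means that a single shot is always correct. Let $\mathrm{err}(h)=\Pr[y\,h(x)\le0]$, and let $\widehat{\mathrm{err}}_\gamma(h)$ be the fraction of the sample with margin at most $\gamma$.

The empirical Rademacher complexity of a class is $\mathfrak R=\mathbb E\sup_h\frac1m\sum_i\epsilon_ih(x_i)$, with independent uniform signs $\epsilon_i$. With probability at least $1-\delta$ over an i.i.d. sample, every $h$ in the class satisfies (Mohri et al., 2018)

$$\mathrm{err}(h)\le\widehat{\mathrm{err}}_\gamma(h)+\frac{2}{\gamma}\mathfrak R+3\sqrt{\frac{\ln(2/\delta)}{2m}}.\tag{2}$$

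**Margin capacity.** Points $x_1,\dots,x_m$ are $\gamma$-shattered if there are thresholds $\theta_i$ such that, for every $y\in\{\pm1\}^m$, some $h$ satisfies $y_i(h(x_i)-\theta_i)\ge\gamma$ for all $i$. The largest such $m$ is the fat-shattering dimension $\mathrm{fat}_\gamma$, which we call the margin capacity. On a $\gamma$-shattered set, $\mathfrak R\ge\gamma$.

We say that a class *memorizes $d$ bits* if every function $\{0,1\}^d\to\{\pm1\}$ is the restriction of one of its members. In that case $\mathrm{fat}_1\ge2^d$, with all thresholds zero.

## 4 Margin Capacity with Classical Data Encoding

We begin with two baselines. Both follow from standard arguments.

**Fixed encodings.** When only the final unitary is trained, the output is linear in the trained observable.

**Proposition 1 (Fixed encodings).** *Fix an encoding $x\mapsto|\phi(x)\rangle$ into $n$ qubits, and let $h(x)=\langle\phi(x)|U^\dagger Z_1U|\phi(x)\rangle$. The class with $\|U-U^{\rm ref}\|_F\le\beta$ has $\mathfrak R\le2\beta/\sqrt m$. The class of all $U$ has $\mathrm{fat}_\gamma\le2^n/\gamma^2$.*

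*Proof.* Let $Q=\sum_i\epsilon_i|\phi(x_i)\rangle\langle\phi(x_i)|$, so that $\mathbb EQ=0$ and $\mathbb E\|Q\|_F\le\sqrt m$. The observable $O=U^\dagger Z_1U$ satisfies $\|O-O^{\rm ref}\|_F\le2\beta$ and $\|O\|_F=\sqrt N$. Apply Cauchy–Schwarz to $\mathrm{tr}[(O-O^{\rm ref})Q]$ for the first claim and to $\mathrm{tr}[OQ]$ for the second. ∎

**Incoherent trainable encodings.** An *incoherent architecture* on $n$ bits alternates $R+1$ trainable stochastic maps with $R$ input-dependent stochastic maps. The input-dependent maps are arbitrary but fixed in advance, as are the initial state and a readout with values in $[-1,1]$. This includes a re-uploading circuit whose qubits are measured in the computational basis before and after each upload.

**Proposition 2 (Incoherent encodings).** *For uniformly random labels on any $m$ points, an incoherent architecture fits all of them with margin at least $\gamma$ with probability at most $N^{(R+1)N}e^{-\gamma^2m/2}$. Moreover, $\mathrm{fat}_\gamma\le2(R+1)n2^n/\gamma^2$.*

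*Proof.* Each trainable map is a mixture of deterministic maps. The class therefore lies in the convex hull of at most $N^{(R+1)N}$ functions with values in $[-1,1]$. If a mixture has margin at least $\gamma$ everywhere, one of these functions has average margin at least $\gamma$. Hoeffding's inequality and a union bound give the first claim. Massart's lemma gives $\mathfrak R\le\sqrt{2(R+1)N\ln N/m}$, and hence the second. ∎

**Coherent trainable encodings.** With coherence between layers, the dependence on depth is no longer polynomial.

**Theorem 1.** *Consider the class $\mathcal H_{n,R}$, with encoding (1) and arbitrary trainable unitaries.*

*(a) If $76\le R\le\sqrt n$, it memorizes $d$ bits for some $d$ with*

$$2^d\ \ge\ 2^{n-1}\left(\frac{2\sqrt n}{R}\right)^{R/304}.$$

*(b) If $s$ is an integer with $\sqrt n\le s\le n/16$, it memorizes $n-1+s$ bits whenever*

$$R\ \ge\ 4\left(\frac{2n}{s}\right)^{64s^2/n}.$$

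By part (a), a large enough constant depth multiplies the fixed-encoding capacity by any prescribed power of $n$, and depth $\sqrt n$ multiplies it by $2^{\Omega(\sqrt n)}$. Part (b) obtains a factor of order $2^s$ at depth $2^{O((s^2/n)\log(n/s))}$. By Proposition 2, an incoherent architecture needs depth $\Omega(2^s/n)$ for the same factor.

Proposition 1 and (2) give a margin bound of order $\beta/(\gamma\sqrt m)$ for fixed encodings. It has no extension to re-uploading with polynomial overhead.

**Corollary 1.** *For every $C\ge1$ there is $\varepsilon>0$ with the following property. For all large $n$, there are $R$, $m$ and a distribution such that, for every sample and every choice of reference unitaries, some circuit in $\mathcal H_{n,R}$ violates*

$$\mathrm{err}(h)\le\widehat{\mathrm{err}}_{1/2}(h)+C\,(nR\ln m)^C\,\frac{1+\beta^{1+\varepsilon}}{\sqrt m},\qquad\beta^2=\sum_j\|U_j-U_j^{\rm ref}\|_F^2.\tag{3}$$

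*The inequality with $\varepsilon=0$ is violated at a depth $R$ that depends only on $C$.*

The obstruction applies to every learning algorithm. Suppose that the class memorizes $d$ bits, and label uniform points of $\{0,1\}^d$ by a uniformly random function. The target is realizable with margin one. Yet any learner with at most $2^{d-1}$ examples has expected error at least $1/4$, since the unseen labels are independent of its sample.

**Corollary 2.** *Let $d$ be sufficiently large and $n=d-\lfloor\sqrt d/4\rfloor+1$. Every Boolean function on $d$ bits is computed with certainty by an $n$-qubit circuit with at most $19\sqrt d$ uploads. An incoherent architecture on $n$ bits with at most $2^{\sqrt d/5}$ uploads computes at most a fraction $\exp(-2^d/36)$ of these functions with error probability at most $1/3$ on every input.*

The separation persists when each input bit is charged separately. At width $2^n$, exact quantum branching programs of length $O(d^{3/2})$ compute every function. Bounded-error randomized layered programs need length $2^{\Omega(\sqrt d)}$ for almost every function (Appendix A.8).

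**Proof sketch.** Appendix A contains the complete argument. We solve a more general task: apply to a target system a unitary $T_x$, selected by the input from an arbitrary table, using fewer address qubits than $x$ has bits.

(1) Two tables can share one address register. With $H$ the Hadamard transform on that register, put

$$A=\sum_c|c\rangle\langle c|\otimes T_{0,c},\qquad B=\sum_cH|c\rangle\langle c|H\otimes T_{1,c},\qquad V=BA.$$

Since $B$ commutes with $X^c$ and $A$ commutes with $Z^c$,

$$X^cVX^c\,|0\rangle=\big(B|0\rangle\big)\,T_{0,c},\qquad Z^cVZ^c\,\big(A^\dagger H|0\rangle\big)=\big(H|0\rangle\big)\,T_{1,c}.$$

So one use of $V$ retrieves any entry of either table, given the two correcting isometries $B|0\rangle$ and $A^\dagger H|0\rangle$.

(2) The corrections do not depend on $c$, and they start from an empty register. That register is therefore free to hold other input bits. A packing lemma lets an isometry depend on $p$ extra bits whenever $2p$ of its qubits start empty, even if its output fills them.

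(3) When the tables depend on further input bits, the unitaries $V$ form a new table, which we select recursively. Each level makes exactly one recursive call. It doubles the ratio of table size to address dimension and *adds* a constant number of uploads.

(4) Level $i$ needs a register of $O(i)$ qubits for the packing lemma, so $\Theta(\sqrt n)$ levels fit into $n$ qubits. Merging more than two tables per level gives part (a). Composing the construction with itself gives part (b).

## 5 Conclusion

For fully trainable re-uploading circuits, margin capacity is not bounded by the Hilbert-space dimension times any polynomial in width and depth. The distinction between fixed and trainable encodings drawn by Ryu, Hur and Park (2026) thus reflects a real and superpolynomial difference in capacity, even at margin one.

The result has limits. The constants are large, the trainable blocks may need exponentially many elementary gates, and we do not show that gradient training finds them. The theorem therefore does not conflict with experiments on small ansätze. It also does not show that the full parameter count is necessary, and it does not exclude bounds in the larger $(2,1)$-norm.

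At constant margin and polynomial depth, the capacity now lies between $2^{n+\Omega(\sqrt n)}$ and the parameter-counting bound $4^n\,\mathrm{poly}(n)$. Whether polynomial depth can reach $2^{(1+\eta)n}$ for a fixed $\eta>0$ remains open.

## Appendix A. Proof of Theorem 1

All inputs in this appendix are binary. A *gate* is an input-independent unitary. We write $\simeq$ for equality up to a scalar of modulus one, which may depend on the input. For a bit string $c$ and a Pauli matrix $P$, we write $P^c=\bigotimes_iP^{c_i}$.

We prove the following version first and derive Theorem 1 from it in A.6.

**Theorem 2 (Explicit version of Theorem 1).** *Let $\ell,\rho,t$ be positive integers with $n\ge4t\ell^2\rho2^\rho$. If $R\ge4(19\ell)^t$, then $\mathcal H_{n,R}$ memorizes $n-1+t\ell\rho$ bits.*

### A.1 Reduction to Simple Uploads

A *simple upload* assigns distinct features $x_j$ to some of the qubits. It applies $X^{x_j}$ to each assigned qubit and the identity to the others. We call the assignment its *pattern*. A simple upload is its own inverse, so inverting a circuit preserves its number of simple uploads.

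**Lemma 1 (Routing).**

*(i) Every simple upload on $n$ qubits equals, up to a phase, a circuit with four copies of $W(x)$.*

*(ii) Let one register hold a basis state $|\sigma\rangle$, and assign distinct features $c_i$ to other qubits. Fix any choices $P_{\sigma,i}\in\{I,X,Z\}$. There is a circuit with two simple uploads, the same for all $\sigma$, that preserves $|\sigma\rangle$ and applies $\bigotimes_iP_{\sigma,i}^{c_i}$ up to a phase.*

*Proof.* Let $S=\mathrm{diag}(1,i)$ and $S'=HSH$. Conjugation by $S$ fixes $Z$ and sends $X$ to $Y$. Conjugation by $S'$ fixes $X$ and sends $Z$ to $-Y$. For bits $a,b$ and $Q=Z^bX^a$, it follows that

$$QQ\simeq I,\qquad SQS^\dagger Q\simeq Z^a,\qquad S'QS'^\dagger Q\simeq X^b.\tag{4}$$

For (i), note that $W(x)\simeq\bigotimes_jZ^{x_{n+j}}X^{x_j}$. By (4), two copies of $W(x)$ can apply $Z^{x_j}$ on any chosen set of qubits $j$ and the identity elsewhere. Conjugating by Hadamard gates and a qubit permutation gives the part of the simple upload that uses $x_1,\dots,x_n$. Two further copies, with $S'$ in place of $S$, handle $x_{n+1},\dots,x_{2n}$.

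For (ii), take $Q=X^{c_i}$ on qubit $i$. The first two identities in (4) give $I$ and $Z^{c_i}$, and conjugating the second by $H$ gives $X^{c_i}$. The three cases differ only in their gates, which we control on $\sigma$. ∎

We use (ii) only when $\sigma$ is determined by the input, so its phase is global.

### A.2 Selectors

An *$(a,s,R)$-selector* is a sequence of $R$ patterns for simple uploads of $x\in\{0,1\}^{a+s}$ on an $a$-qubit register $\mathsf A$, with the following property. For every finite-dimensional Hilbert space $\mathcal M$ and every family $(T_x)$ of unitaries on $\mathcal M$, one can interleave the uploads with $R+1$ gates on $\mathsf A\otimes\mathcal M$ so that the resulting circuit $\mathcal C(x)$ satisfies

$$\mathcal C(x)\big(|0^a\rangle\otimes I_{\mathcal M}\big)\simeq|0^a\rangle\otimes T_x\qquad\text{for all }x.$$

The patterns do not depend on $\mathcal M$ or on the family. The number $s$ counts the address qubits saved.

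An $(a,0,2)$-selector exists for every $a$: load $x$, apply $\sum_z|z\rangle\langle z|\otimes T_z$, and unload $x$.

**Lemma 2 (Composition).** *An $(a,s,R)$-selector and an $(a',s',R')$-selector yield an $\big(a+a',\,s+s',\,(R+1)(R'+1)-1\big)$-selector.*

*Proof.* Write the input as $(x,x')$. For each $x'$, the first selector gives gates $U_0(x'),\dots,U_R(x')$ that implement the family $(T_{x,x'})_x$. Its patterns are the same for every $x'$. For each $j$, implement the family $(U_j(x'))_{x'}$ with the second selector, using $\mathsf A\otimes\mathcal M$ as the target space. The second address register returns to zero each time and can be reused. The total number of uploads is $R+(R+1)R'$. ∎

### A.3 Packing Isometries

**Lemma 3 (Packing).** *Let $\mathsf B$ consist of $2p$ qubits, let $\mathcal K$ be finite-dimensional, and let $J_v:\mathcal K\to\mathsf B\otimes\mathcal K$ be an isometry for each $v\in\{0,1\}^p$. There are unitaries $\Gamma,\Gamma'$ on $\mathsf B\otimes\mathcal K$ such that*

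$$\Gamma'X^v\,\Gamma X^v\big(|0^{2p}\rangle\otimes I_{\mathcal K}\big)=J_v\qquad\text{for all }v,$$

*where $X^v$ acts on the first $p$ qubits.*

*Proof.* The ranges of all the $J_v$ together span a space of dimension at most $2^p\dim\mathcal K$. The subspace $|0^p\rangle\otimes\mathbb C^{2^p}\otimes\mathcal K$ has exactly this dimension. Choose a unitary $\Gamma'$ that maps it onto a subspace containing all the ranges. Then

$$\Gamma'^\dagger J_v=|0^p\rangle\otimes J'_v$$

for isometries $J'_v:\mathcal K\to\mathbb C^{2^p}\otimes\mathcal K$. Extend each to a unitary $\Gamma_v$ with $\Gamma_v(|0^p\rangle\otimes I)=J'_v$, and set $\Gamma=\sum_v|v\rangle\langle v|\otimes\Gamma_v$. Then $X^v\Gamma X^v(|0^{2p}\rangle\otimes I)=|0^p\rangle\otimes J'_v$, and applying $\Gamma'$ gives $J_v$. ∎

### A.4 Merging Tables

Let $\mathsf B=\mathsf B_0\otimes\cdots\otimes\mathsf B_r$ consist of $r+1$ qubit registers of equal size, with basis labels $c=(c_0,\dots,c_r)$. Let $c^{(j)}$ be $c$ with block $j$ set to zero. Write $X_j^{c_j}$ and $Z_j^{c_j}$ for the corresponding Pauli strings on $\mathsf B_j$.

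**Lemma 4 (Merging).** *Let $T_{\sigma,c}$ be unitaries on $\mathcal M$, for $0\le\sigma<r$ and all $c$. There are unitaries $V$, $G^{\rm in}_\sigma$ and $G^{\rm out}_\sigma$ on $\mathsf B\otimes\mathcal M$, independent of $c$, such that for all $\sigma$ and $c$,*

$$V\,Z_\sigma^{c_\sigma}\,G^{\rm in}_\sigma\big(|c^{(\sigma)}\rangle\otimes I\big)=X_{\sigma+1}^{c_{\sigma+1}}\,G^{\rm out}_\sigma\big(|c^{(\sigma+1)}\rangle\otimes T_{\sigma,c}\big).\tag{5}$$

*Proof.* Let $F_\sigma$ apply a Hadamard gate to every qubit of $\mathsf B_0,\dots,\mathsf B_\sigma$. Define

$$D_\sigma=\sum_cF_\sigma|c\rangle\langle c|F_\sigma\otimes T_{\sigma,c},\qquad V=D_{r-1}\cdots D_1D_0.$$

Write $V=D_{>\sigma}D_\sigma D_{<\sigma}$, where empty products are the identity. Set

$$G^{\rm in}_\sigma=D_{<\sigma}^\dagger F_\sigma,\qquad G^{\rm out}_\sigma=D_{>\sigma}F_\sigma.$$

Since $F_\sigma$ transforms $\mathsf B_\sigma$ and leaves $\mathsf B_{\sigma+1}$ alone,

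$$F_\sigma|c\rangle=Z_\sigma^{c_\sigma}F_\sigma|c^{(\sigma)}\rangle=X_{\sigma+1}^{c_{\sigma+1}}F_\sigma|c^{(\sigma+1)}\rangle.\tag{6}$$

For $\tau<\sigma$, the unitary $D_\tau$ is block diagonal in the computational basis of $\mathsf B_\sigma$. Hence $D_{<\sigma}$ commutes with $Z_\sigma^{c_\sigma}$. By (6), the left side of (5) equals

$$VD_{<\sigma}^\dagger\big(F_\sigma|c\rangle\otimes I\big)=D_{>\sigma}\big(F_\sigma|c\rangle\otimes T_{\sigma,c}\big).$$

For $\tau>\sigma$, the unitary $D_\tau$ is block diagonal in the Hadamard basis of $\mathsf B_{\sigma+1}$. Hence $D_{>\sigma}$ commutes with $X_{\sigma+1}^{c_{\sigma+1}}$. The second form in (6) now gives the right side of (5). ∎

### A.5 The Recursive Step

**Lemma 5.** *If an $(a,s,R)$-selector exists and $1\le\rho\le a$, then so does an*

$$\big(a+2(2^\rho+1)(s+\rho),\ \ s+\rho,\ \ R+16\big)\text{-selector}.$$

*Proof.* Put $r=2^\rho$ and $p=s+\rho$. To the old address register $\mathsf A$, add $\mathsf B=\mathsf B_0\otimes\cdots\otimes\mathsf B_r$, with $2p$ qubits in each block. Write the new input as $x=(y,\sigma,c)$. Here $y$ has $a+s$ bits, $\sigma\in\{0,\dots,r-1\}$ has $\rho$ bits, and $c$ has one bit for each qubit of $\mathsf B$. The input length exceeds the size of $\mathsf A\otimes\mathsf B$ by $s+\rho$, as required.

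Let $(T_{y,\sigma,c})$ be the family to be selected. For each $y$, Lemma 4 gives unitaries $V_y$, $G^{\rm in}_{y,\sigma}$ and $G^{\rm out}_{y,\sigma}$. Define isometries from $\mathcal M$ to $\mathsf B\otimes\mathcal M$ by

$$J^{\rm in}_x=Z_\sigma^{c_\sigma}G^{\rm in}_{y,\sigma}\big(|c^{(\sigma)}\rangle\otimes I\big),\qquad J^{\rm out}_x=X_{\sigma+1}^{c_{\sigma+1}}G^{\rm out}_{y,\sigma}\big(|c^{(\sigma+1)}\rangle\otimes I\big).$$

Equation (5) becomes

$$V_yJ^{\rm in}_x=J^{\rm out}_xT_x.\tag{7}$$

Both isometries have the form $P_j^{c_j}G_{y,\sigma}(|c^{(j)}\rangle\otimes I)$, where $P\in\{X,Z\}$ and $j$ is determined by $\sigma$. We implement any isometry of this form with eight simple uploads. Split $y=(u,v)$, where $u$ has $a-\rho$ bits and $v$ has $p$ bits. Start with $\mathsf A$ and $\mathsf B$ in the zero state.

1. Load $(u,\sigma)$ into $\mathsf A$, using one upload. This register is unchanged during steps 2–4, so their gates can be controlled on $u$ and $\sigma$.
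2. Apply $X^{c_i}$ to $\mathsf B_i$ for every $i\ne j$. By Lemma 1(ii), this takes two uploads. Now $\mathsf B$ holds $|c^{(j)}\rangle$, and $\mathsf B_j$ is still zero.
3. Apply Lemma 3 to the block $\mathsf B_j$, with $\mathcal K=\big(\bigotimes_{i\ne j}\mathsf B_i\big)\otimes\mathcal M$ and $J_v=G_{(u,v),\sigma}\big(|0\rangle_{\mathsf B_j}\otimes I_{\mathcal K}\big)$. The gates $\Gamma,\Gamma'$ depend only on $(u,\sigma)$. To keep the patterns fixed, perform each upload of $v$ on $\mathsf B_0$, between two $\sigma$-controlled swaps of $\mathsf B_0$ and $\mathsf B_j$. This step takes two uploads and acts as $G_{y,\sigma}$ on the current state.
4. Apply $P^{c_j}$ to $\mathsf B_j$. By Lemma 1(ii), this takes two uploads.
5. Unload $(u,\sigma)$ from $\mathsf A$, using one upload.

We obtain circuits $\mathcal E^{\rm in}(x)$ and $\mathcal E^{\rm out}(x)$ with

$$\mathcal E^{\rm in/out}(x)\big(|0\rangle_{\mathsf A}|0\rangle_{\mathsf B}\otimes I\big)\simeq|0\rangle_{\mathsf A}\otimes J_x^{\rm in/out}.$$

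Use the old selector, with target space $\mathsf B\otimes\mathcal M$, to obtain a circuit $\mathcal C(y)$ for the family $(V_y)$. By (7),

$$\mathcal E^{\rm out}(x)^\dagger\,\mathcal C(y)\,\mathcal E^{\rm in}(x)\big(|0\rangle|0\rangle\otimes I\big)\simeq\mathcal E^{\rm out}(x)^\dagger\big(|0\rangle\otimes J^{\rm out}_xT_x\big)\simeq|0\rangle|0\rangle\otimes T_x.$$

This circuit has $R+16$ simple uploads, and its patterns do not depend on $\mathcal M$ or on the family. ∎

### A.6 Choice of Parameters

**Proof of Theorem 2.** Start from a $(\rho,0,2)$-selector and apply Lemma 5 a total of $\ell$ times. The $i$-th application adds $2(2^\rho+1)i\rho$ qubits. The result is an $(a,\ell\rho,16\ell+2)$-selector with

$$a=\rho+(2^\rho+1)\rho\,\ell(\ell+1)\le\rho+3\ell^2\rho2^\rho\le4\ell^2\rho2^\rho-1.$$

By Lemma 2, composing $t$ copies gives a $\big(ta,\ t\ell\rho,\ (16\ell+3)^t-1\big)$-selector, and $ta\le n-1$. To make the address register exactly $n-1$ qubits, start one of the copies from a $(\rho+n-1-ta,0,2)$-selector instead.

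The input length is then $d=n-1+t\ell\rho\le2n$. Given $f:\{0,1\}^d\to\{\pm1\}$, let $\mathcal M$ be the measured qubit. Select $T_x=I$ when $f(x)=1$ and $T_x=X$ when $f(x)=-1$. The output is exactly $f(x)$. By Lemma 1(i), the circuit can be written with at most $4(16\ell+3)^t\le4(19\ell)^t$ copies of $W(x)$. ∎

**Proof of Theorem 1(a).** Let $w=\sqrt n/R\ge1$, and take

$$t=1,\qquad\ell=\lfloor R/76\rfloor,\qquad\rho=1+\lfloor\log_2w\rfloor.$$

Then $76\ell\le R$. Since $\rho2^\rho\le4^\rho\le4w^2$, we have $4\ell^2\rho2^\rho\le16n/76^2\le n$, so Theorem 2 applies. Also $\ell\ge R/152$ and $\rho\ge\max\{1,\log_2w\}\ge\frac12\log_2(2w)$. Therefore $2^{\ell\rho}\ge(2w)^{R/304}$. ∎

**Proof of Theorem 1(b).** Take

$$\rho=1,\qquad\ell=\lfloor n/(16s)\rfloor,\qquad t=\lceil s/\ell\rceil.$$

The assumptions on $s$ give $1\le\ell\le s$ and $\ell\ge n/(32s)$. Hence $t\le2s/\ell\le64s^2/n$ and $8t\ell^2\le16s\ell\le n$. Moreover $19\ell\le2n/s$, so $4(19\ell)^t\le R$. Theorem 2 gives $n-1+t\ell\ge n-1+s$ bits. Fix any surplus bits to zero. ∎

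### A.7 Proof of Corollary 1

Suppose that $\mathcal H_{n,R}$ memorizes $d\le2n$ bits. Take the uniform distribution on $\{0,1\}^d$ with constant label $+1$, and let $m=2^{d-1}$. For any sample, some circuit outputs $+1$ on the sample and $-1$ on the rest of the cube. It has $\widehat{\mathrm{err}}_{1/2}=0$ and $\mathrm{err}\ge1/2$.

For all reference unitaries, $\beta^2\le4(R+1)2^n$. Also $\ln m\le2n$. For $0\le\varepsilon\le1$, the square of the last term in (3) is therefore

$$O_C\big(n^{4C}R^{2C+2}\,2^{(1+\varepsilon)n-d}\big).\tag{8}$$

It suffices to make (8) tend to zero.

For $\varepsilon=0$, fix an integer $R>2432\,C$. Theorem 1(a) gives $2^{d-n}=\Omega_R(n^{R/608})$, and $R/608>4C$, so (8) tends to zero.

For positive $\varepsilon$, choose $0<\eta\le1/16$ with $64(2C+2)\,\eta\log_2(2/\eta)\le1/3$, and set $\varepsilon=\eta/3$. Apply Theorem 1(b) with $s=\lfloor\eta n\rfloor$ and the least admissible $R$. Then $d=n-1+s$ and $R^{2C+2}\le2^{\eta n/3+o(n)}$. Thus (8) is at most $2^{-\eta n/3+o(n)}$. ∎

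### A.8 Proof of Corollary 2

Let $\ell=\lfloor\sqrt d/4\rfloor$ and $t=\rho=1$. Then $8\ell^2\le d/2\le n$ and $n-1+\ell=d$. Theorem 2 computes every function with at most $76\ell\le19\sqrt d$ uploads.

For the classical claim, error probability at most $1/3$ means margin at least $1/3$. By Proposition 2 with $m=2^d$, the fraction of computable functions is at most

$$\exp\big((R+1)\,n2^n\ln2-2^d/18\big).$$

If $R\le2^{\sqrt d/5}$, the first term in the exponent is $o(2^d)$. This proves the corollary.

For the statement about branching programs, each upload is a product of $d$ unitaries, each determined by one input bit. The quantum program therefore has length $O(d^{3/2})$. A randomized layered program of width $N$ and length $T$ is a mixture of deterministic ones. There are at most $N(dN^2)^{NT}2^N$ of these, counting the start node, the variable and two successors at each node, and the output labels. For $T\le2^{\sqrt d/5}$, the logarithm of this number is $o(2^d)$, and the Hoeffding argument of Proposition 2 applies again. ∎
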